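# Embedding Information Behind a Hidden State: Capacity Bounds for Distribution-Preserving Implicit Communication under Partial Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a stochastic policy can send a message through its action samples without changing the law of its trajectory. Chen and Gündüz studied this problem for an observer who sees the state, and left partial observation open. We study the capacity $C$ under partial observation, assuming a known model, a stationary start and unlimited common randomness. We show that $C$ never exceeds $\Gamma$, the information that one action carries about all later observations, given the past observations and actions.

Our main result covers every stable linear-Gaussian closed loop with nondegenerate policy noise and observer noise, even if the agent also sees only part of the state. For these systems, two Riccati recursions give $\Gamma$, and with $d$-dimensional actions
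$$\max\Big\{\Gamma/e,\ \Gamma-\tfrac12\log\big(2+\min\{d,2\Gamma\}\big)-1\Big\}\le C\le\Gamma .$$
The factor $e$ is optimal, and the worst-case additive gap is $\frac12\log d+O(1)$. For finite irreducible MDPs in which the agent sees the state, we determine $C$ as a limit of linear programs with an explicit error bound. We also prove that it is NP-hard to approximate within any constant factor.

## 1 Introduction

The random choices of a policy can carry a message at no cost in control performance. Chen and Gündüz (2026) call this *distribution-preserving implicit communication* (DPIC). Their scheme, PRAM, uses a shared key to preserve the policy for every message. Under irreducibility and distinguishability assumptions, it lets an observer recover a fixed message from the states of a finite Markov decision process (MDP).

The main applications are policy watermarking and trajectory provenance, where the observer seldom sees the state. An auditor who films a robot sees noisy positions, but not the goals and disturbances to which the robot responds. Chen and Gündüz close by posing this partially observed problem.

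Hiding the state creates three difficulties. The agent's own task now interferes with its message. The effect of an action is spread over all later observations, where it mixes with the effects of later actions. Finally, the agent cannot simply cancel the interference, because that would change its policy. Section 5 gives a two-state system of positive capacity in which PRAM's action rule conveys nothing.

Our approach is to account for information one action at a time. Each action is coded against the past as known interference, and later actions are treated as noise. Distribution preservation is what makes this work: it fixes the law of the later actions, whatever message they carry. The converse follows the same decomposition.

We make four contributions.

**(i)** We prove an upper bound $\Gamma$ on the DPIC capacity of every partially observed system. It holds even with feedback from the observer (Theorem 1).

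**(ii)** For stable linear-Gaussian systems with nondegenerate policy and observer noise, we compute $\Gamma$. We construct exactly distribution-preserving codes that approach it within a factor $e$ and within a logarithmic gap (Theorem 2). In particular, $\Gamma$ is the limiting capacity per system of a large, jointly encoded fleet.

**(iii)** We prove that the factor $e$ is optimal, and that the worst-case additive gap for $d$-dimensional actions is $\frac12\log d+O(1)$ (Theorem 3).

**(iv)** For finite irreducible MDPs with a fully informed agent, we give a computable capacity formula (Theorem 4). We show that no efficient constant-factor approximation exists unless P = NP (Theorem 5).

## 2 Related Work

**Policy watermarking.** Amir et al. (2026) detect a keyed signal in remotely sensed robot motion, and Chang et al. (2026) extend their method to messages. Both use colored policy noise, which preserves the marginal law of each action but not the trajectory law. PRAM preserves the trajectory law and assumes that the state is visible. To our knowledge, no earlier work bounds capacity within a universal constant factor when the trajectory law is preserved and a linear system with memory is observed through noise.

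**Implicit communication.** Wu et al. (2025) find the rate–reward tradeoff of fully observed finite MDPs. Chen and Gündüz (2025) treat linear-Gaussian systems under a cost constraint, obtaining the capacity for noiseless observations and a lower bound for noisy ones. In both works the agent may change its policy, so their capacities differ from ours.

**Steganography and generative watermarking.** Wang and Moulin (2008) characterize perfectly secure embedding in memoryless covers known in advance. Gilani et al. (2026) give a capacity formula for distortion-free token sampling. The one-step case of our linear program is of this type: it optimizes over the strategies of Shannon (1958) under a marginal constraint.

**Coding against known interference.** Costa (1983) showed that interference known in advance costs no rate on a Gaussian channel, and Chen and Wornell (2001) developed this idea for watermarking. For causally known interference, the scalar lattice strategies of Erez et al. (2005) lose at most 0.254 bit per dimension, but their inputs are not Gaussian.

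Our first modulator builds on Furon (2007), who identified sinusoids and Hermite polynomials as natural embedding functions for weak signals. The weak-signal calculation behind our constant $1/e$ is close to his. We compose random sinusoids in layers, as in rate splitting (Rimoldi and Urbanke, 1996), to obtain an exactly Gaussian action at every signal strength.

Our second modulator combines Costa's auxiliary variable with the Poisson representation of Li and El Gamal (2018); see also Li and Anantharam (2021). Related ideas appear in quantization with a prescribed error law (Hegazy and Li, 2022), and a half-logarithmic penalty is known in channel synthesis (Sriramu and Wagner, 2024).

**Complexity.** Agarwal (2017) proves hardness of approximating the feedback capacity of Markov channels. Our hard instances are memoryless. They meet the preservation constraint through the color-permutation device of Goldreich et al. (1991).

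**Notations.** We write $y_i^j=(y_i,\dots,y_j)$ and $y^j=y_1^j$. Logarithms are natural, and rates are in nats per step. Entropy is denoted by $\mathsf H$.

## 3 Problem Statement

### 3.1 System Model

All spaces are standard Borel. In state $s_t$, the agent sees a function $o_t$ of $s_t$ and takes an action $a_t$. The environment then draws
$$(s_{t+1},y_t)\sim T(\cdot\mid s_t,a_t),$$
and the observer sees only $y_t$. The agent's sensor noise and its controller's memory can be included in the state. We call the agent *fully informed* if $o_t=s_t$.

The reference policy is $\pi(\cdot\mid o_t)$, and $s_1$ is drawn from a stationary law $\mu$ of the closed loop. The resulting law of the trajectory is the *reference law*. Both parties know the model and share a clock.

### 3.2 Problem Formulation

The message $m$ is uniform on a finite set $\mathcal M$. The parties share a key $u$ that is independent of $m$, $s_1$ and the transition noise. Any private randomness can be included in $u$. A code of blocklength $n$ consists of maps
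$$a_t=\mathcal E_t(m,u,o^t,a^{t-1}),\qquad \hat m=\mathcal D(u,y^n).$$
The code is *distribution-preserving* if $(s^{n+1},a^n,y^n)$ has the reference law conditionally on each message. This requirement is stronger than matching only the conditional law of $a_t$ given $s_t$. PRAM meets it by Theorem 1 of Chen and Gündüz (2026).

The capacity $C$ is the supremum of the rates $R$ for which such codes exist with $|\mathcal M|=\lceil e^{nR}\rceil$ and $\mathbb P(\hat m\ne m)\to0$. If $\mathcal E_t$ may also use $y^{t-1}$, we denote the capacity by $C_{\rm fb}$.

## 4 Distribution-Preserving Implicit Communication under Partial Observation

### 4.1 A General Converse

Let $h_t=(o^t,a^{t-1},y^{t-1})$. Under the reference law, define
$$\Gamma=\liminf_{n\to\infty}\frac1n\sum_{t=1}^n I(a_t;y_t^n\mid h_t).$$
For a fully informed agent, stationarity and the Markov property give
$$\Gamma=I(a_1;y_1^\infty\mid s_1).$$
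If also $y_t=s_{t+1}$, this reduces to $I(a_1;s_2\mid s_1)$, the quantity optimized by Wu et al. (2025).

**Theorem 1 (Converse).** *Every system of Section 3 satisfies $C\le C_{\rm fb}\le\Gamma$.*

*Proof.* See Appendix A.1.

### 4.2 Coding Scheme

We now consider linear systems, and write $x_t$ for the state.

**Assumption 1.** The system and the reference policy are
$$x_{t+1}=Ax_t+Ba_t+w_t,\qquad o_t=Dx_t,\qquad y_t=Hx_{t+1}+\varepsilon_t,\qquad a_t=Ko_t+\Sigma^{1/2}\xi_t .$$
The variables $w_t\sim\mathcal N(0,W)$, $\varepsilon_t\sim\mathcal N(0,N)$ and $\xi_t\sim\mathcal N(0,I_d)$ are all independent. We have $W\succeq0$, $N\succ0$ and $\Sigma\succ0$. The matrix $F=A+BKD$ has spectral radius less than one.

By enlarging the state, this model covers an agent with noisy sensors and a finite-dimensional linear controller, such as one built on a steady-state Kalman filter.

Put $G=B\Sigma^{1/2}$ and $Q=W+GG^\top$. Starting from $P_0=0$, define
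$$P_{L+1}=H^\top N^{-1}H+F^\top(I+P_LQ)^{-1}P_LF. \tag{1}$$
Let $E_L=\operatorname{Cov}(x_L\mid h_L)$. This is the error covariance of the Kalman filter that uses both parties' observations, and it vanishes for a fully informed agent. Finally, set
$$\Psi(P,E)=\frac12\log\frac{\det\big(I+P(W+FEF^\top+GG^\top)\big)}{\det\big(I+P(W+FEF^\top)\big)},\qquad \Gamma_L=\Psi(P_L,E_L).$$

The scheme begins by associating a channel with each action.

**Lemma 1.** *Under Assumption 1, fix $L\ge1$. There are numbers $\lambda_1,\dots,\lambda_r>0$, with $r\le d$ and $\frac12\sum_j\log(1+\lambda_j)=\Gamma_L$, such that, after a fixed rotation of $\xi_t$,*
$$\tilde y_{t,j}=\theta_{t,j}+\sqrt{\lambda_j}\,\xi_{t,j}+z_{t,j},\qquad j\le r,\quad t\ge L. \tag{2}$$
*The vectors in (2) are given by time-invariant linear maps:*

- *$\tilde y_t$ is computed by the observer from $y_{t-L+1}^{t+L-1}$;*
- *$\theta_t$ is computed by the agent from $(o_{t-L+1}^t,a_{t-L+1}^{t-1})$;*
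- *$z_t\sim\mathcal N(0,I_r)$ is a function of $x_{t-L+1}$ and $(\xi_i,w_i,\varepsilon_i)_{|i-t|<L}$ that does not involve $\xi_t$.*

It remains to choose $\xi$ as a function of $\theta$ and the key. For each $\theta$ it must be standard Gaussian, yet it must leave a trace that can be recognized without knowing $\theta$. We give two such *modulators*. Each has a score $g$, and the decoder adds up $\log g$ over time for each candidate message.

**Sinusoidal modulation.** Treat each coordinate of (2) separately. Fix a number of layers $J$, and put $\delta=\lambda/J$ and $f_k=(1+(J-k+1)\delta)^{-1/2}$. The key supplies independent standard Gaussians $\alpha_k,\beta_k$. Starting from $\vartheta_0=\theta$, compute
$$\eta_k=\alpha_k\cos(f_k\vartheta_{k-1})+\beta_k\sin(f_k\vartheta_{k-1}),\qquad \vartheta_k=\vartheta_{k-1}+\sqrt\delta\,\eta_k, \tag{3}$$
and output $\xi=J^{-1/2}\sum_k\eta_k$. With $c_k=f_k\sqrt{\delta/e}$, the coordinate's contribution to $\log g$ is
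$$\sum_k\Big(c_k\zeta_k-\frac{c_k^2}{2}\Big),\qquad \zeta_k=\alpha_k\sin(f_k\tilde y)-\beta_k\cos(f_k\tilde y). \tag{4}$$

**Poisson modulation.** Let $\Lambda=\operatorname{diag}(\lambda_j)$ and $\kappa=\Lambda^{1/2}(I+\Lambda)^{-1}$. Let $\varphi$ and $\varphi_\Lambda$ be the densities of $\mathcal N(0,I)$ and $\mathcal N(0,(I+\Lambda)^{-1})$. The key supplies a unit-rate Poisson process $\{(p_i,\tau_i)\}$ on $\mathbb R^r\times(0,\infty)$.

Select the point that minimizes $\tau_i/\varphi(p_i-\kappa\theta)$, and output $\xi=p_i-\kappa\theta$. For a probability density $\psi$ on $\mathbb R$, specified in the proof, the score is
$$g=\sum_i e^{\iota_i}\psi(\iota_i),\qquad \iota_i=\log\frac{\varphi_\Lambda(p_i-\kappa\tilde y)}{\tau_i}. \tag{5}$$

### 4.3 Capacity Analysis

**Theorem 2 (Linear-Gaussian Systems).** *Under Assumption 1, the limits $P=\lim P_L$ and $E=\lim E_L$ exist, and $\Gamma=\Psi(P,E)$. Moreover,*
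$$\max\Big\{\frac\Gamma e,\ \Gamma-\frac12\log\big(2+\min\{d,2\Gamma\}\big)-1\Big\}\le C\le C_{\rm fb}\le\Gamma .$$
*If the agent is fully informed, every rate below $\Gamma/e$ is achieved, along a sequence of blocklengths $n$, using $O(n\log n)$ real-number operations for encoding and decoding.*

*Proof.* See Appendix A.2.

Neither loss grows with the state dimension, the memory of the system or the strength of the interference. Two consequences are immediate, the second because $\Gamma$ adds over independent systems.

**Corollary 1.** *Under Assumption 1, feedback multiplies the capacity by at most $e$ and adds at most $\frac12\log(d+2)+1$ nats. If $k$ independent copies of the system are encoded jointly, the capacity per copy tends to $\Gamma$ as $k\to\infty$.*

No scheme can remove the losses in Theorem 2 for all systems.

**Theorem 3 (Tightness).** *Among systems that satisfy Assumption 1 and have a fully informed agent:*

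*(a) For every $\epsilon>0$, there is one with $d=1$, $\Gamma>0$ and $C_{\rm fb}\le(1/e+\epsilon)\Gamma$.*

*(b) For every $d\ge3$, there is one with $\Gamma-C_{\rm fb}\ge\frac12\log(d-2)-1.1$.*

*Proof.* See Appendix A.3.

### 4.4 Finite MDPs

**Assumption 2.** The state space $\mathcal S$ and the action and observation spaces are finite. The agent is fully informed, and the closed-loop chain is irreducible.

An $n$-step *strategy* $v$ assigns an action to each history $(s^t,a^{t-1})$ with $t\le n$. A law $\nu$ on strategies is *feasible* if drawing $V\sim\nu$ independently of $s_1$ and following it produces the reference law. This is a linear constraint on $\nu$. Define
$$\mathsf c_n=\max_{\nu\text{ feasible}} I(V;y^n)=\max_{\nu\text{ feasible}}\sum_v\nu(v)\,D_{\rm KL}(\mathbb P_{y^n\mid v}\,\|\,\mathbb P_{y^n}).$$
The law $\mathbb P_{y^n}$ is fixed by the constraint, so this is a finite linear program.

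**Theorem 4 (Finite Capacity).** *Under Assumption 2, for every $n\ge1$,*
$$\frac{\mathsf c_n}{n}\le C\le\frac{\mathsf c_n+\log|\mathcal S|}{n}.$$
*Moreover, $C>0$ if and only if $\Gamma>0$.*

**Theorem 5 (Hardness).** *Fix $\epsilon>0$ and an integer $L\ge1$. Among explicitly given systems that satisfy Assumption 2 and have $\Gamma\ge L$, it is NP-hard to distinguish $C=\Gamma$ from $C_{\rm fb}\le\epsilon$. This holds even when the states are i.i.d.*

*Proofs.* See Appendices A.4 and A.5.

Thus, unless P = NP, no efficiently computable expression can do for finite MDPs what $\Psi(P,E)$ does for linear-Gaussian systems.

## 5 Examples

**A hidden bit.** Let the states be i.i.d. fair bits, let $\pi$ be uniform on $\{0,1\}$, and let $y_t=a_t\oplus s_t$. PRAM's quantile rule is the same in both states, so its observations are independent of the message and key. Adding $s_t$ to a key-masked message bit instead achieves $C=\Gamma=\log2$.

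**A hidden task.** Suppose the agent sees an i.i.d. signal $\theta_t\sim\mathcal N(0,qI_d)$, and
$$y_t=\theta_t+a_t+\varepsilon_t,\qquad a_t\sim\mathcal N(0,\lambda I_d),\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2I_d). \tag{6}$$
This satisfies Assumption 1 with $x_t=(\theta_t,\theta_{t-1}+a_{t-1})$, and $\Gamma=\frac d2\log(1+\lambda/\sigma^2)$.

Take $d=\lambda=\sigma=1$ and $q=1000$. A code whose policy noise depends only on the message and key has rate at most $\frac12\log(1+1/1001)<0.0005$. Sinusoidal modulation achieves $0.127$, and does so for every $q$.

**A fleet with memory.** Take a fully informed scalar system with $F^2=3/4$, $N=4/3$ and $G=W=H=1$. Then $P=1$ and $\Gamma=\frac12\log\frac32$. For $10^4$ jointly encoded copies, Theorem 2 places the capacity per copy between $0.2022$ and $0.2028$.

## 6 Conclusion

Under partial observation, DPIC is limited by what one action reveals through all later observations. For the linear-Gaussian systems of Assumption 1, this limit is attainable up to an optimal constant factor and up to a logarithmic gap of optimal order. For the finite systems of Assumption 2, capacity is computable but hard to approximate.

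We have not determined the exact capacity of an individual linear-Gaussian system. Short keys, unknown dynamics and unsynchronized clocks are also outside our results.

## References

- M. Agarwal (2017). PSPACE hardness of approximating the capacity of Markoff channels with noiseless feedback. arXiv:1703.08625.
- M. Amir, M. Flageat, A. Prorok (2026). Remotely detectable robot policy watermarking. *ICLR*.
- E. Arıkan (2009). Channel polarization. *IEEE Trans. Inf. Theory* 55(7).
- B. Chang, M. Amir, M. Flageat, A. Prorok (2026). Robot motion as a keyed communication channel. arXiv:2609.08920.
- B. Chen, G. Wornell (2001). Quantization index modulation. *IEEE Trans. Inf. Theory* 47(4).
- G. Chen, D. Gündüz (2025). Implicit communication in linear quadratic Gaussian control systems. arXiv:2509.16146.
- G. Chen, D. Gündüz (2026). Embedding information in policy randomness: Distribution-preserving implicit communication in MDPs. arXiv:2610.15976.
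- M. Costa (1983). Writing on dirty paper. *IEEE Trans. Inf. Theory* 29(3).
- U. Erez, S. Shamai, R. Zamir (2005). Capacity and lattice strategies for canceling known interference. *IEEE Trans. Inf. Theory* 51(11).
- T. Furon (2007). A constructive and unifying framework for zero-bit watermarking. *IEEE Trans. Inf. Forensics Security* 2(2).
- A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar, F. Calmon (2026). ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235.
- O. Goldreich, S. Micali, A. Wigderson (1991). Proofs that yield nothing but their validity. *J. ACM* 38(3).
- M. Hegazy, C. T. Li (2022). Randomized quantization with exact error distribution. *IEEE ITW*.
- H. Kuhn (1953). Extensive games and the problem of information. *Contributions to the Theory of Games II*.
- C. T. Li, V. Anantharam (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory* 67(5).
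- C. T. Li, A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64(11).
- E. Petrank (1994). The hardness of approximation: Gap location. *Computational Complexity* 4.
- R. Raz (1998). A parallel repetition theorem. *SIAM J. Comput.* 27(3).
- B. Rimoldi, R. Urbanke (1996). A rate-splitting approach to the Gaussian multiple-access channel. *IEEE Trans. Inf. Theory* 42(2).
- C. Shannon (1958). Channels with side information at the transmitter. *IBM J. Res. Dev.* 2.
- S. Sriramu, A. Wagner (2024). Optimal redundancy in exact channel synthesis. *IEEE ISIT*.
- Y. Wang, P. Moulin (2008). Perfectly secure steganography: Capacity, error exponents, and code constructions. *IEEE Trans. Inf. Theory* 54(6).
- H. Wu, G. Chen, D. Gündüz (2025). Actions speak louder than words: Rate-reward trade-off in Markov decision processes. arXiv:2502.03335.

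## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1

Take a distribution-preserving code with feedback, and put $V=(m,u)$.

We first show by induction that $s_t$ and $V$ are independent given $h_t$. This holds at $t=1$. Suppose it holds at time $t$. Since $a_t$ is a function of $(V,h_t)$, the variables $s_t$ and $V$ remain independent given $(h_t,a_t)$. The same is then true of $(s_{t+1},y_t)$ and $V$. This proves the claim at time $t+1$, and also gives
$$I(V;h_{t+1}\mid h_t,a_t)=0 .$$

Let $I_t=I(V;y^n\mid h_t)$. By the chain rule,
$$\begin{aligned}
I_t&\le I(a_t;y_t^n\mid h_t)+I(V;y^n\mid h_t,a_t)\\
&\le I(a_t;y_t^n\mid h_t)+I(V;h_{t+1}\mid h_t,a_t)+I_{t+1}\\
&=I(a_t;y_t^n\mid h_t)+I_{t+1}.
\end{aligned}$$
We have $I_{n+1}=0$. Also $I(V;y^n)\le I_1$, because $V$ is independent of $h_1$. Fano's inequality therefore gives
$$\mathbb P(\hat m=m)\log|\mathcal M|-\log2\le I(V;y^n)\le\sum_{t=1}^n I(a_t;y_t^n\mid h_t). \tag{7}$$
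The right side depends only on the trajectory law, which is the reference law. Dividing by $n$ and taking the lower limit proves the theorem. ∎

### A.2 Proofs of Lemma 1 and Theorem 2

**The value of $\Gamma$.** Let $O_L$ be the matrix with block rows $H,HF,\dots,HF^{L-1}$. Then
$$y_t^{t+L-1}=O_Lx_{t+1}+\rho_t=O_L(Fx_t+G\xi_t+w_t)+\rho_t, \tag{8}$$
where $\rho_t$ is linear in $\varepsilon_t^{t+L-1}$ and $(\xi_i,w_i)_{t<i<t+L}$. Its covariance satisfies $R_L\succeq I_L\otimes N$.

We claim that $P_L=O_L^\top R_L^{-1}O_L$. This is clear for $L=1$. In a window of length $L+1$, the first observation is $Hx_{t+1}+\varepsilon_t$. The remaining observations equal $O_LFx_{t+1}$ plus independent noise of covariance $R_L+O_LQO_L^\top$. By induction,
$$O_L^\top(R_L+O_LQO_L^\top)^{-1}O_L=(I+P_LQ)^{-1}P_L,$$
so adding the two contributions gives (1).

Thus $P_L$ is the Fisher information about $x_{t+1}$ in $L$ observations. It is nondecreasing and bounded by $\sum_{k\ge0}(F^k)^\top H^\top N^{-1}HF^k$, so it converges. The matrices $E_L$ are nonincreasing by stationarity, so they also converge.

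Given $h_t$, the state $x_t$ is Gaussian with covariance $E_t$, and $a_t$ is equivalent to $\xi_t$. The Gaussian mutual information formula applied to (8), together with $\det(I+XY)=\det(I+YX)$, gives
$$I(a_t;y_t^n\mid h_t)=\Psi(P_{n-t+1},E_t).$$
The function $\Psi$ is continuous on pairs of positive semidefinite matrices. Averaging over $t$ yields $\Gamma=\Psi(P,E)=\lim_L\Gamma_L$.

**Proof of Lemma 1.** Under the reference law, the conditional mean of $x_t$ given $(o_{t-L+1}^t,a_{t-L+1}^{t-1},y_{t-L+1}^{t-1})$ is linear. Write it as $\hat x_t'+\hat x_t''$, where $\hat x_t'$ uses only the $o$'s and $a$'s, and $\hat x_t''$ uses only the $y$'s. By stationarity, the error $e_t=x_t-\hat x_t'-\hat x_t''$ has covariance $E_L$. From (8),
$$y_t^{t+L-1}-O_LF\hat x_t''=O_LF\hat x_t'+O_LG\xi_t+\big[O_L(Fe_t+w_t)+\rho_t\big]. \tag{9}$$
The bracket does not involve $\xi_t$. Its covariance is
$$\bar R=R_L+O_L(W+FE_LF^\top)O_L^\top\succ0 .$$

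Take a reduced singular value decomposition $\bar R^{-1/2}O_LG=U_1\Lambda^{1/2}U_2^\top$. Rotate $\xi_t$ so that its first $r$ coordinates are $U_2^\top\xi_t$, and multiply (9) by $U_1^\top\bar R^{-1/2}$. This gives (2). The same determinant identity gives $\frac12\log\det(I+\Lambda)=\Gamma_L$. ∎

The next lemma turns a modulator into a code.

**Lemma 2.** *In the setting of Lemma 1, let $V$ be a random element. Suppose that maps $\omega=\omega(V,\theta)$ and $\xi=\xi(\omega)$, a score $g\ge0$ and a function $\ell$ satisfy:*

1. *the law of $\omega$ is the same for every fixed $\theta$, and $\xi\sim\mathcal N(0,I_r)$;*
2. *$\mathbb E\,g(V,\tilde y)\le1$ for every fixed $\tilde y$;*
3. *$\log g(V,\theta+\Lambda^{1/2}\xi+z)\ge\ell(\omega,z)$ for all $\theta$ and $z$.*

*If $\ell(\omega,z)$ is integrable when $z\sim\mathcal N(0,I_r)$ is independent of $\omega$, then $C\ge\mathbb E\,\ell(\omega,z)$.*

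*Proof.* Let the key contain an independent copy $V_t(m)$ of $V$ for every time and message. To send $m$, compute $\omega_t=\omega(V_t(m),\theta_t)$, taking $\theta_t=0$ for $t<L$. Use $\xi(\omega_t)$ for the first $r$ coordinates of $\xi_t$. Fill the other coordinates with fresh standard Gaussians, which we append to $\omega_t$.

The element $V_t(m)$ is independent of the whole past, including past keys. By condition 1, so is $\omega_t$. Hence, for each message, the triples $(\omega_t,w_t,\varepsilon_t)$ are i.i.d., have independent components, and are independent of $x_1$. In particular, the code is distribution-preserving.

Fix $R<R'<\mathbb E\ell$. The decoder looks for a unique message $m'$ with
$$\sum_{t=L}^{n-L+1}\log g(V_t(m'),\tilde y_t)\ge nR'.$$
For a false message, the elements $V_t(m')$ are independent of each other and of $y^n$. By condition 2 and Markov's inequality, that message passes with probability at most $e^{-nR'}$. The probability that any false message passes therefore tends to zero.

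For the true message, the sum is at least $\sum_t\ell(\omega_t,z_t)$. Extend the i.i.d. triples to nonpositive times, and represent the initial state as $x_1=\sum_{k\ge0}F^k(G\xi_{-k}+w_{-k})$. Then $\ell(\omega_t,z_t)$ is a fixed function of a shifted i.i.d. sequence. By the ergodic theorem, the true message passes with probability tending to one. ∎

**The multiplicative bound.** Consider one coordinate of the sinusoidal modulator, and define
$$\eta_k'=\alpha_k\sin(f_k\vartheta_{k-1})-\beta_k\cos(f_k\vartheta_{k-1}).$$
Given the earlier layers, $(\eta_k,\eta_k')$ is an orthogonal transform of $(\alpha_k,\beta_k)$. Thus $\omega=(\eta_k,\eta'_k)_{k\le J}$ is standard Gaussian for every $\theta$, which is condition 1. For fixed $\tilde y$, the $\zeta_k$ are independent standard Gaussians, so (4) satisfies condition 2.

Next, put
$$Z_k=f_k(\tilde y-\vartheta_{k-1})=f_k\Big(\sqrt\delta\sum_{i\ge k}\eta_i+z\Big).$$
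The choice of $f_k$ makes $Z_k$ standard Gaussian. The angle-addition formulas give
$$\zeta_k=\eta_k\sin Z_k+\eta_k'\cos Z_k. \tag{10}$$
The interference $\theta$ has disappeared from (10), so condition 3 holds with equality. Gaussian integration by parts gives
$$\mathbb E\zeta_k=f_k\sqrt\delta\;\mathbb E\cos Z_k=f_k\sqrt{\delta/e}=c_k .$$
This coordinate therefore contributes
$$\frac12\sum_{k=1}^Jc_k^2=\frac1{2e}\sum_{i=1}^J\frac{\delta}{1+i\delta}\ \xrightarrow[J\to\infty]{}\ \frac1{2e}\log(1+\lambda)$$
to $\mathbb E\ell$. Use independent keys for the $r$ coordinates and multiply their scores. Lemma 2 gives $C\ge\Gamma_L/e$, and letting $L\to\infty$ gives $C\ge\Gamma/e$.

**The additive bound.** By the mapping theorem, the points
$$\big(p_i-\kappa\theta,\ \tau_i/\varphi(p_i-\kappa\theta)\big)$$
form a Poisson process with intensity $\varphi(\xi)\,d\xi\,d\tau$. Let $\omega=(\xi,\tau)$ be the point with the smallest second coordinate. For every $\theta$, its components are independent, with $\xi\sim\mathcal N(0,I_r)$ and $\tau\sim\operatorname{Exp}(1)$. This is condition 1.

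For condition 2, apply Campbell's formula to (5) and change variables from the mark $\tau_i$ to $\iota_i$:
$$\mathbb E g=\int\varphi_\Lambda(p-\kappa\tilde y)\,dp\int\psi(\iota)\,d\iota=1 .$$

The selected point has position $\xi+\kappa\theta$ and mark $\tau\varphi(\xi)$. When $\tilde y=\theta+\Lambda^{1/2}\xi+z$,
$$\xi+\kappa\theta-\kappa\tilde y=(I+\Lambda)^{-1/2}\xi',\qquad \xi'=(I+\Lambda)^{-1/2}(\xi-\Lambda^{1/2}z).$$
Its value of $\iota_i$ is therefore
$$\iota=\Gamma_L+\tfrac12\big(|\xi|^2-|\xi'|^2\big)-\log\tau .$$
Keeping only this term in (5) proves condition 3 with $\ell=\iota+\log\psi(\iota)$.

The vector $\xi'$ is standard Gaussian, and $\xi_j$ and $\xi_j'$ have correlation $(1+\lambda_j)^{-1/2}$. The variable $-\log\tau$ has mean $\gamma=0.577\ldots$ and variance $\pi^2/6$. Hence
$$\mathbb E\iota=\Gamma_L+\gamma,\qquad \operatorname{Var}\iota=\frac{\pi^2}6+\sum_j\frac{\lambda_j}{1+\lambda_j}\le2+\min\{d,2\Gamma_L\}.$$
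Take $\psi$ to be the Gaussian density with this mean and variance. Then
$$\mathbb E\ell=\Gamma_L+\gamma-\tfrac12\log(2\pi e\operatorname{Var}\iota).$$
Since $\frac12\log(2\pi e)-\gamma<1$, Lemma 2 and the limit $L\to\infty$ give the additive bound.

**Efficient coding.** Suppose the agent is fully informed. We may take $\hat x'_t=x_t$ and $\hat x''_t=0$, so that $e_t=0$. Then $z_t$ involves only times $t,\dots,t+L-1$.

Use a single sinusoidal key for all messages. For each time, coordinate and layer, multiply $(\alpha_k,\beta_k)$ by a code bit $b\in\{\pm1\}$ before applying (3). Fixed sign changes preserve the law of the key. The triples $(\omega_t,w_t,\varepsilon_t)$ thus have the same i.i.d. law for all choices of bits, and the code is distribution-preserving.

Using the unmodified key, the observer obtains $b\zeta_k$, with $\zeta_k$ as in (10). For a fixed coordinate, layer and residue of $t$ modulo $L$, the variables $\zeta_k$ are i.i.d. We therefore have $rJL$ memoryless binary-input symmetric channels.

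Integrating by parts twice gives
$$\mathbb E\zeta_k^2=1+\mathbb E\big[(\eta_k^2-1)\sin^2Z_k\big]=1+2e^{-2}\delta f_k^2\le1+\delta .$$
The variational lower bound on mutual information shows that each channel has capacity at least
$$\mathbb E\big[c_k\zeta_k-\log\cosh(c_k\zeta_k)\big]\ge c_k^2-\tfrac12c_k^2\,\mathbb E\zeta_k^2\ge\tfrac12(1-\delta)c_k^2 .$$
A sufficiently fine symmetric quantizer loses arbitrarily little of this capacity.

Polar codes achieve the capacity of every finite binary-input symmetric channel, at lengths that are powers of two, with $O(n\log n)$ encoding and decoding (Arıkan, 2009). Use one on each channel and apply a union bound. For large fixed $L$ and $J$, the total rate is arbitrarily close to $\Gamma/e$. This completes the proof of Theorem 2. ∎

### A.3 Proof of Theorem 3

We use system (6). Given a code with feedback, let $V_t$ consist of $m$, $u$ and all of $h_t$ except $\theta_t$. Then $V_t$ is independent of $\theta_t$, and $a_t$ is a function of $(V_t,\theta_t)$. The chain rule gives $I(m,u;y^n)\le\sum_tI(V_t;y_t)$. By Fano's inequality,
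$$C_{\rm fb}\le\sup I(V;y), \tag{11}$$
where the supremum is over $V$ independent of $\theta$ and maps $a=f(V,\theta)$ for which $(\theta,a)$ has the reference law.

**Part (a).** Take $d=\sigma=1$. Let $\mathbb E_0$ refer to the model in which $V$, $\theta$ and $z\sim\mathcal N(0,1)$ are independent and $y=\theta+z$. Norms below are taken in this model.

Relative to the law of $\theta+z$, the true law of $y$ given $V$ has density $1+\Delta$, where
$$\Delta=\mathbb E_0[\Xi\mid V,y],\qquad \Xi=e^{az-a^2/2}-1 .$$
For $x\ge-1$ we have $(1+x)\log(1+x)-x\le\frac12x^2+\frac12|x|^3$. Therefore
$$I(V;y)\le\tfrac12\|\Delta\|_2^2+\tfrac12\|\Delta\|_3^3. \tag{12}$$

Preservation forces $a\sim\mathcal N(0,\lambda)$. Thus, as $\lambda\to0$ and uniformly over schemes,
$$\|\Xi\|_4^4=\mathbb E\big[e^{6a^2}-4e^{3a^2}+6e^{a^2}-3\big]=O(\lambda^2),$$
$$\|\Xi-az\|_2^2=\mathbb E\big[e^{a^2}-1-a^2\big]=O(\lambda^2).$$
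Conditional expectation contracts these norms, and $\|az\|_2=\sqrt\lambda$. So (12) becomes
$$I(V;y)\le\tfrac12\big\|\mathbb E_0[az\mid V,y]\big\|_2^2+O(\lambda^{3/2}).$$

Let $\mathsf h_k$ be the orthonormal Hermite polynomials. Put $\bar\theta=\theta/\sqrt q$, $\varrho^2=q/(1+q)$ and $\bar y=y/\sqrt{1+q}$. The addition formula
$$\mathsf h_k(\bar y)=\sum_{i=0}^k\binom ki^{1/2}\varrho^{\,k-i}(1-\varrho^2)^{i/2}\,\mathsf h_{k-i}(\bar\theta)\,\mathsf h_i(z)$$
implies
$$\mathbb E_0\big[\mathsf h_{k-1}(\bar\theta)\,z\mid y\big]=\sqrt{k(1-\varrho^2)}\;\varrho^{\,k-1}\,\mathsf h_k(\bar y).$$
These images are orthogonal, and their squared norms satisfy
$$k(1-\varrho^2)\varrho^{2k-2}\le\varrho^{-2}\sup_{x\ge0}xe^{-x}=\frac{1+1/q}{e}.$$
Expand $f(v,\cdot)$ in this basis and average over $v$. By (11),
$$C_{\rm fb}\le\frac{(1+1/q)\lambda}{2e}+O(\lambda^{3/2}).$$
Since $\Gamma=\lambda/2+O(\lambda^2)$, taking $q$ large and $\lambda$ small proves (a).

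**Part (b).** Take $q=\lambda=1$ and let $\sigma\to0$. Since $V$ is independent of $\theta$,
$$\Gamma=I(V;y\mid\theta)=I(V;y)+I(V;\theta\mid y).$$
By (11), it suffices to bound the last term from below, uniformly over schemes.

Put $X_\theta=\theta+f(V,\theta)$. For almost every $\theta$, it has law $\mathcal N(\theta,I)$. Let $\phi$, $p_\theta$ and $p$ be the densities of $\mathcal N(0,\sigma^2I)$, $\mathcal N(\theta,(1+\sigma^2)I)$ and $\mathcal N(0,(2+\sigma^2)I)$. Define $r_\theta=\phi(y-X_\theta)/p_\theta(y)$.

Given $y$, draw $\theta'$ from the posterior law of $\theta$, independently of $(V,\theta)$. The Donsker–Varadhan inequality and then Jensen's inequality give
$$I(V;\theta\mid y)\ge\mathbb E\log\frac{\sqrt{r_\theta}}{\mathbb E[\sqrt{r_{\theta'}}\mid V,y]}\ge-\log\mathcal B,\qquad \mathcal B=\mathbb E\sqrt{r_{\theta'}/r_\theta}. \tag{13}$$
Writing out the joint density shows that $\mathcal B$ is the average, over *independent* standard Gaussians $\theta,\theta'$, of
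$$b(\theta,\theta')=\mathbb E_V\!\int k(y)\sqrt{\phi(y-X_\theta)\,\phi(y-X_{\theta'})}\,dy,\qquad k=\frac{\sqrt{p_\theta p_{\theta'}}}{p}.$$

By Cauchy–Schwarz, $b\le\int p_\theta p_{\theta'}/p$. This integral is the density of the coupled pair $(\theta,\theta')$ with respect to the product law. Hence pairs with $\max\{|\theta|,|\theta'|\}>M$ contribute at most $2\,\mathbb P(|\theta|>M)$ to $\mathcal B$.

For the remaining pairs, split $k=k_1+k_2$, where
$$k_1=\frac{k\,p_{\theta'}}{p_\theta+p_{\theta'}},\qquad k_2=\frac{k\,p_\theta}{p_\theta+p_{\theta'}} .$$
Each is a Gaussian function times a logistic function. They are Lipschitz uniformly over $\sigma\le1$ and $|\theta|,|\theta'|\le M$. We use the identity
$$\sqrt{\phi(y-X)\,\phi(y-X')}=e^{-|X-X'|^2/(8\sigma^2)}\,\phi\Big(y-\frac{X+X'}2\Big)$$
and the bound $xe^{-x^2/(8\sigma^2)}\le2\sigma$. They show that the integral in $b$ is at most $k_1(X_\theta)+k_2(X_{\theta'})+O(\sigma)$, with a constant depending only on $M$ and $d$.

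The expectation of this bound involves only the prescribed marginal laws of $X_\theta$ and $X_{\theta'}$. Replacing those laws by $p_\theta$ and $p_{\theta'}$ costs another $O(\sigma)$, so
$$b(\theta,\theta')\le\int\frac{p_\theta p_{\theta'}}{p}\,\operatorname{sech}\Big(\frac12\log\frac{p_\theta}{p_{\theta'}}\Big)dy+O(\sigma).$$
Let $\sigma\to0$ and then $M\to\infty$. We obtain
$$\limsup_{\sigma\to0}\ \sup_{V,f}\ \mathcal B\le\mathbb E\operatorname{sech}\Big(\frac12(\theta-\theta')^\top\Big(y-\frac{\theta+\theta'}2\Big)\Big).$$
On the right, $y\sim\mathcal N(0,2I)$, and $\theta,\theta'$ are independent $\mathcal N(y/2,I/2)$ vectors given $y$.

The two factors of the inner product are independent, with covariances $I$ and $\frac34I$. The argument of $\operatorname{sech}$ thus has the law of $\frac{\sqrt3}4Z^\top Z'$ for independent standard Gaussian vectors $Z,Z'$. Given $Z'$, its density is at most $4/(\sqrt{6\pi}\,|Z'|)$. Since $\int\operatorname{sech}=\pi$ and $\mathbb E|Z'|^{-2}=1/(d-2)$, the expectation is at most
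$$\sqrt{\frac{8\pi}{3(d-2)}} .$$
Finally, $\frac12\log(8\pi/3)<1.07$. By (13), part (b) holds for all sufficiently small $\sigma$. ∎

### A.4 Proof of Theorem 4

A feasible law exists: sample an action from $\pi$ independently at every history (Kuhn, 1953). We claim that
$$\mathsf c_n+\mathsf c_k\le\mathsf c_{n+k}\le\mathsf c_n+\mathsf c_k+\log|\mathcal S|. \tag{14}$$

For the left inequality, run independent optimal random strategies $V$ and $V'$ on consecutive blocks. The concatenation is feasible. Independence gives
$$I(V,V';y^{n+k})\ge I(V;y^n)+I(V';y_{n+1}^{n+k})=\mathsf c_n+\mathsf c_k .$$

For the right inequality, let $V$ be optimal for $n+k$ steps, and put $Z=(V,s^{n+1},a^n,y^n)$. The chain rule gives
$$\mathsf c_{n+k}\le\mathsf c_n+I(Z;y_{n+1}^{n+k}).$$
The variable $Z$ determines a continuation strategy. The last $k$ observations depend on $Z$ only through that strategy and $s_{n+1}$.

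For each state $s$, independently draw a continuation from its conditional law given $s_{n+1}=s$. Let $\tilde V$ be the $k$-step strategy that follows the continuation drawn for its initial state. The reference law is stationary and Markov, so $\tilde V$ is feasible. Moreover,
$$I(Z;y_{n+1}^{n+k})=I(\tilde V,s_1;y^k)\le\mathsf c_k+\log|\mathcal S|.$$
This proves (14). Applying Fekete's lemma to both inequalities,
$$\mathsf c^*:=\lim_n\frac{\mathsf c_n}n=\sup_n\frac{\mathsf c_n}n=\inf_n\frac{\mathsf c_n+\log|\mathcal S|}n .$$

In any distribution-preserving code, $(m,u)$ determines a feasible random strategy. The first inequality in (7) therefore gives $C\le\mathsf c^*$.

For achievability, choose $k$ coprime to the period of the closed-loop chain, so that the $k$-step chain is irreducible. For each message and each block of $k$ steps, let the key contain an independent optimal random strategy. This code is distribution-preserving.

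Use the threshold decoder of Lemma 2 with block score $\mathbb P(y^k\mid v)/\mathbb P(y^k)$. For a false message, the scores are conditionally independent with mean one given the observations. For the true message, the Markov chain ergodic theorem shows that the average log score tends to $\mathsf c_k$. Hence $C\ge\mathsf c_k/k$, and letting $k$ grow gives $C=\mathsf c^*$.

Finally, suppose $\Gamma>0$. Then there are $k$, a state $s$ and actions $a,a'$ in the support of $\pi(\cdot\mid s)$ that induce different laws of $y^k$. Take the strategy sampled independently at every history, and let $V(s)$ be its first action in state $s$. Then
$$\mathbb P_{y^k\mid V(s)=a}-\mathbb P_{y^k\mid V(s)=a'}=\mu(s)\big(\mathbb P_{y^k\mid s,a}-\mathbb P_{y^k\mid s,a'}\big)\ne0 .$$
Thus $\mathsf c_k>0$ and $C>0$. The reverse implication is Theorem 1. ∎

### A.5 Proof of Theorem 5

We use two published results.

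- **Gap coloring** (Petrank, 1994). For some $\delta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\delta$ fraction of the edges monochromatic.
- **Parallel repetition** (Raz, 1998). If a two-prover one-round game has value at most $1-\delta'$, its $k$-fold repetition has value at most $e^{-ck}$. The constant $c>0$ depends only on $\delta'$ and the sizes of the answer sets.

Given a graph, consider the following game. One prover receives a uniform edge and gives its endpoints distinct colors. The other receives a uniform endpoint of that edge and colors it. They win if they agree. For graphs of the second kind, the value is at most $1-\delta/2$, so the repeated game has value at most $e^{-ck}$.

**The system.** Identify the colors with $\mathbb F_3$. The states are i.i.d. uniform $k$-tuples of edges. An action gives each of these edges one of its six proper colorings, and $\pi$ is uniform.

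The environment picks a uniform endpoint of each edge. Let $\mathbf i$ be the tuple of chosen vertices, and let $\mathbf b\in\mathbb F_3^k$ be their colors under the action. The environment also draws a uniform matrix $M\in\mathbb F_3^{L\times k}$, and outputs
$$y=(\mathbf i,M,M\mathbf b).$$
For fixed $k$ and $L$, this system has polynomial size.

Under the reference law, $\mathbf b$ is uniform and independent of $(s,\mathbf i,M)$. Later observations are independent of the current step. Hence, for all large $k$,
$$\Gamma=\mathsf H(M\mathbf b\mid M)=\mathbb E[\operatorname{rank}M]\log3\ge L .$$

**Colorable graphs.** Fix a proper coloring. Let $V$ apply an independent uniform permutation of the colors in each of the $k$ coordinates. In every state, the resulting action is uniform, so $V$ is feasible. The pair $(V,\mathbf i)$ determines $\mathbf b$, so $I(V;y)=\Gamma$. Theorems 1 and 4 give $C=\Gamma$.

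**Graphs far from colorable.** The states are i.i.d., so (11) applies with $s$ in place of $\theta$. Fix any map $v$ from states to actions. Under $v$, let $\mathbf b,\mathbf b'$ be independent given $\mathbf i$, each with the conditional law of the color vector.

Compare the law of $y$ with the law in which $M\mathbf b$ is replaced by an independent uniform vector. The latter law does not depend on $v$. Bounding the divergence by the $\chi^2$ divergence gives
$$3^L\,\mathbb P(M\mathbf b=M\mathbf b')-1\ \le\ 3^L\,\mathbb P(\mathbf b=\mathbf b')\ \le\ 3^L\,\mathbb E\max_{b}\mathbb P(\mathbf b=b\mid\mathbf i)\ \le\ 3^Le^{-ck}.$$
The last step holds because $v$ and the most likely color vector given $\mathbf i$ form a pair of strategies for the repeated game.

Averaging over $V$ gives $I(V;y)\le3^Le^{-ck}$. For a sufficiently large constant $k$, we conclude that $C_{\rm fb}\le\epsilon$. ∎
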